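# Understanding Sampling Bias in Contrastive Learning via the Number of Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

The negatives used in contrastive learning (CL) are often relevant to their anchor. Wu et al. observed that tuning the temperature can compensate for this sampling bias, and explained the effect through distributionally robust optimization (DRO). We determine how far such tolerance extends when the false-negative rate is unknown and varies between anchors. The deciding resource is the number of positives per anchor.

1. With **one positive**, no polynomial statistical-query learner ranks noticeably better than chance. This holds even if a linear similarity ranks perfectly with a margin, the negative distribution is known exactly, and the overall false-negative rate is an arbitrarily small constant.
2. With **two positives** and one negative, an explicit reweighting rule learns every separable problem in polynomial time, for arbitrary unknown rates.
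3. When positives follow the Gibbs model underlying InfoNCE, and the rates are bounded below, the best excess ranking error of polynomial statistical-query learners with **$m$ positives** is $\Theta(1/m^2)$.

## 1 Introduction

Contrastive learning trains a similarity that scores an anchor's positives above its negatives. Negatives are usually sampled without labels, so some of them are in fact positives [2, 4]. Debiased losses correct for this using an assumed false-negative rate [2, 3]. Wu et al. [1] found that InfoNCE with a tuned temperature does about as well. They interpreted InfoNCE as DRO over the negative distribution, with the temperature setting the robust radius. They also proposed a reweighted loss, ADNCE, and left open how to choose its weights adaptively.

One radius expresses one level of bias. In retrieval and recommendation, however, a narrow query has few relevant items and a broad query has many. The learner is not told which is which. We therefore ask: *1) Can any choice of temperature, divergence or reweighting tolerate a false-negative rate that varies between anchors? 2) If not, what additional information makes tolerance possible?*

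For the first question, we begin with a positive fact: if the rate is constant, DRO with a tuned radius removes the bias (Proposition 3.2). If the rate varies, learning from one positive per anchor becomes computationally hard (Theorem 3.4). Our lower bound is unconditional in the statistical-query model. It allows any loss, any form of output, and unlimited negatives.

For the second question, one more positive is enough (Theorem 4.1). We use it only to weight the update formed by the first positive and the negative. False negatives then cancel exactly in expectation, and their rate is never estimated. The guarantee holds for every data distribution and does not depend on the dimension.

Finally, we consider graded relevance, where InfoNCE would be exactly well specified if the negatives were ideal. Here no fixed number of positives suffices. We prove upper and lower bounds of the same order, $1/m^2$, on the remaining error (Theorem 5.2).

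| Relevance | False-negative rates | Positives | Polynomial-time guarantee |
|---|---|---|---|
| Separable | Constant | 1 | Error $\to0$ |
| Separable | Varying, small on average | 1 | Chance level (statistical queries) |
| Separable | Arbitrary | 2 | Error $\to0$ |
| Gibbs | Varying in $[1/2,1]$ | $m$ | Excess between $\frac1{20m^2}$ (statistical queries) and $\frac1{m^2}$ |

## 2 Related Work

**Contrastive Learning.** Class collisions enter the downstream bounds of Arora et al. [4] and Ash et al. [5]. Qiu et al. [6] derive anchor-specific temperatures from DRO with a common radius. Li et al. [7] study the consistency and generalization of contrastive losses, including their DRO forms. Our question is what can be computed efficiently when the class of similarities is fixed and the bias is unknown.

**Learning from Contaminated Labels.** Denis [8] gave efficient algorithms for positive and unlabeled data with a single class prior. The area under the ROC curve is immune to contamination [9], and symmetric losses share this property [10]. We use the same cancellation. These objectives are non-convex, so immunity does not by itself give an algorithm. Repeated observations are known to help in identifying mixtures and noise rates [11, 12], and in learning from crowds [13]. In our problem, one positive already identifies the ranking, and the second is needed for computation.

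**Computational Lower Bounds.** The closest results are statistical-query lower bounds for halfspaces with Massart noise [14, 15, 16] and for noisy multiclass classification [17]. Like [15, 16], we hide a polynomial threshold function by placing noise in its tails. Our construction also uses the low-degree interpolation of parity from Daniely [18], Nisan–Wigderson designs [19], and the orthogonality argument of Blum et al. [20]. To our knowledge, the separation between one and two positives and the $1/m^2$ law are new.

## 3 Sampling Bias as a Computational Barrier

We first describe the model, then show what DRO achieves, and finally prove the limit on learning from one positive.

**Notation.** An anchor $x$ has an arbitrary distribution. Items lie in a finite set $\mathcal Y$ of any size. Each anchor has a positive distribution $P_x$, an ideal negative distribution $Q_x^{\rm ideal}$, and a false-negative rate $\rho_x\in[0,1]$. The available negatives come from

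$$Q_x=\rho_xP_x+(1-\rho_x)Q_x^{\rm ideal}.\tag{1}$$

This is the model of [2], with an anchor-dependent rate. Write $\bar\rho=\mathbb E\rho_x$. For example, if $Q_x$ is uniform on $\mathcal Y$ and $P_x$ is uniform on a relevant set $S_x$, then $\rho_x=|S_x|/|\mathcal Y|$.

Similarities have the form $f_\theta(x,y)=\langle\theta,\Phi(x,y)\rangle$, where $\Phi(x,y)\in\mathbb R^d$, $\|\Phi\|\le1$ and $\|\theta\|\le1$. This includes bilinear heads on fixed encoders.

An **$m$-example** consists of $\Phi(x,\cdot)$, the entire distribution $Q_x$, and $m$ independent draws from $P_x$. The learner sees nothing else about the anchor. In particular, it is not given $\rho_x$.

### 3.1 Motivation

Let $H(s)=(1+\operatorname{sgn}s)/2$. We measure how often a sampled negative is a true negative and outranks the positive:

$$\operatorname{err}(f)=\mathbb E_x\Big[(1-\rho_x)\,\mathbb E_{y^+\sim P_x,\;y\sim Q_x^{\rm ideal}}\,H\big(f(x,y)-f(x,y^+)\big)\Big].$$

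A false negative is exchangeable with the positive. Hence the observable ranking loss satisfies

$$\mathcal L(f):=\mathbb E_x\,\mathbb E_{y^+\sim P_x,\;y\sim Q_x}\,H\big(f(x,y)-f(x,y^+)\big)=\frac{\bar\rho}{2}+\operatorname{err}(f).\tag{2}$$

**Definition 3.1 (Separability).** For $\gamma\in(0,1]$, a problem is *$\gamma$-separable* if some $f^*=f_{\theta^*}$ satisfies
$$f^*(x,y^+)-f^*(x,y)\ge\gamma$$
whenever $\rho_x<1$, $y^+\in\operatorname{supp}P_x$ and $y\in\operatorname{supp}Q_x^{\rm ideal}$.

With ideal negatives, the perceptron solves such problems efficiently. With biased negatives, Equation (2) and the VC bound for halfspaces show that polynomially many 1-examples still contain enough information. What remains is whether that information can be extracted efficiently.

Our algorithms all use projected online gradient steps [21]. A fresh example supplies a vector $U_t$ with $\|U_t\|\le G$, and

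$$\theta_1=0,\qquad \theta_{t+1}=\operatorname{Proj}_{\|\theta\|\le1}\Big(\theta_t+\frac{U_t}{G\sqrt T}\Big).\tag{3}$$

The output $\hat\theta$ is drawn uniformly from $\theta_1,\dots,\theta_T$.

### 3.2 Understanding Tolerance from DRO

Consider the CL-DRO objective of [1] with a likelihood-ratio ball of radius $\eta\ge0$:

$$\mathbb E_x\Big[\max_{Q\le e^\eta Q_x}\mathbb E_Qf_\theta-\mathbb E_{P_x}f_\theta\Big].$$

The worst-case distribution $Q^*$ is $Q_x$ restricted to its highest-scoring $e^{-\eta}$ fraction, with ties shared proportionally. The subgradient update is $U=\Phi(x,y^+)-\mathbb E_{Q^*}\Phi(x,y)$.

**Proposition 3.2.** *On a $\gamma$-separable problem, iteration (3) with this update and $G=2$ gives*

$$\mathbb E\operatorname{err}(f_{\hat\theta})\le\frac{2}{\gamma\sqrt T}+\frac4\gamma\,\mathbb E_x\Big|\eta-\log\frac1{\rho_x}\Big|.$$

The proof, in Appendix A.1, is a variant of the perceptron analysis for precision at the top [22]. When $\rho_x$ is constant, as it is for balanced classes, one radius removes the bias. Equation (2) allows this radius to be selected on held-out data. This agrees with the observations of [1].

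### 3.3 Understanding the Limit of One Positive

**Definition 3.3 (Statistical queries [23]).** A learner with *budget $N$* adaptively chooses at most $N$ functions from examples to $[-1,1]$. It receives the expectation of each to within $1/N$. It then outputs any scoring function $\hat f$ of the observed features.

This model includes gradient descent on any population loss and any architecture, provided the gradients are polynomially bounded and are used to inverse-polynomial accuracy [24].

We say that a finite family of problems *forces* a conclusion at budget $N$ if there is a valid way to answer queries under which every such learner meets the conclusion with probability at least $0.99$. The probability is over a uniformly chosen problem and the learner's randomness. Put

$$N_c(\gamma)=\exp\!\Big(\frac{c\log^2(1/\gamma)}{\log\log(1/\gamma)}\Big).$$

This grows faster than every polynomial in $1/\gamma$.

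**Theorem 3.4 (One positive).** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ with the following property. For all sufficiently small $\gamma$, there is a finite family of $\gamma$-separable problems in dimension $d\le1/\gamma$ such that:*

1. *$Q_x$ is uniform on a fixed set of $\lceil2/\varepsilon\rceil$ items, and $P_x$ is uniform on the relevant items.*
2. *The overall false-negative rate satisfies $\bar\rho\le\varepsilon$.*
3. *With 1-examples, the family forces $\operatorname{err}(\hat f)\ge\frac12-\varepsilon$ at budget $N_c(\gamma)$.*

Appendices A.2 and A.3 contain the proof. Almost all anchors in the construction have exactly one relevant item. A small fraction of broad anchors conceals the ranking from the learner.

**A. More negatives do not help.** The learner already knows $Q_x$ exactly.

**B. Changing the loss does not help.** Learned temperatures, other divergences, debiased losses and ADNCE weights only change the queries.

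**C. A cap on the rates does not restore tolerance.** For any fixed integer $\ell$, padding the item set makes every $\rho_x\le1/\ell$. Then $\bar\rho\le\varepsilon/\ell$, while the forced error is $(1/2-\varepsilon)/\ell$. The error still scales with the largest permitted rate.

## 4 Method

### 4.1 Shortcomings of Reweighting Negatives

Consider an update $\omega\,(\Phi(x,y^+)-\Phi(x,y))$. Two natural requirements on its weight conflict.

- **Cancelling false negatives.** This happens at every rate if $\omega$ is symmetric in $y^+$ and $y$.
- **Concentrating on mistakes.** This calls for a large weight when the lower-scoring item is the positive. A symmetric weight cannot check that condition.

A second positive supplies indirect evidence. Suppose its score nearly equals that of the lower item in the pair. Either that item is positive, so the pair is misordered, or it is a negative nearly tied with a positive. In the latter case, an update on nearly tied pairs makes progress. Both tests are symmetric in the original pair.

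### 4.2 Witness Weighting

Draw $y_1^+,y_2^+\sim P_x$ and $y\sim Q_x$ independently. Let $s_1,s_2,s$ be their current scores, and let $w(s,\mu)=\mathbf 1\{|s-\mu|\le\gamma/2\}$. Define

$$\omega=\frac4\gamma\,w(s,s_1)+w\big(\min\{s_1,s\},\,s_2\big),\qquad U=\omega\,\big(\Phi(x,y_1^+)-\Phi(x,y)\big).\tag{4}$$

ADNCE also weights negatives by a bump, but its center $\mu$ is a hyperparameter. Here the centers come from the anchor's own positives. The first term is a two-sided form of semi-hard mining [25]. The second term uses $y_2^+$ as a witness.

To allow imperfect separation, define the triplet loss under ideal negatives:

$$\mathcal H_\gamma(\theta)=\mathbb E_x\Big[(1-\rho_x)\,\mathbb E_{P_x\otimes Q_x^{\rm ideal}}\Big(1-\frac{f_\theta(x,y^+)-f_\theta(x,y)}{\gamma}\Big)_+\Big].$$

**Theorem 4.1 (Two positives).** *Let $\gamma\in(0,1]$, and run (3) with update (4) and $G=10/\gamma$. For every distribution and all rates $\rho_x\in[0,1]$,*

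$$\mathbb E\operatorname{err}(f_{\hat\theta})\le\frac{8}{\gamma^{3/2}T^{1/4}}+\frac5\gamma\min_{\|\theta\|\le1}\sqrt{\mathcal H_\gamma(\theta)}.$$

*In particular, every $\gamma$-separable problem is learned to expected error $\varepsilon$ in $O(\gamma^{-6}\varepsilon^{-4})$ steps.*

Appendix A.4 gives the proof. A step uses three feature vectors and $O(d)$ arithmetic operations.

The algorithm can also be run with polynomially many statistical queries, by estimating the mean update coordinate by coordinate. An estimation error $e$ changes each inner product in the proof by at most $2\|e\|$. Thus Theorems 3.4 and 4.1 apply to the same problems in the same model. **Two is the exact number of positives needed for polynomial statistical-query learning of separable problems under arbitrary sampling bias.**

## 5 Relations among Positives, Temperature and Ranking Error

Separability treats relevance as binary. InfoNCE corresponds to a graded model.

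**Definition 5.1 (Gibbs problem).** Let $\tau,\rho_0\in(0,1]$. A problem is *$(\tau,\rho_0)$-Gibbs* if $\rho_x\ge\rho_0$ for all $x$, and some $f^*=f_{\theta^*}$ satisfies

$$P_x(y)\propto Q_x^{\rm ideal}(y)\,e^{f^*(x,y)/\tau}.$$

With ideal negatives, minimizing InfoNCE at temperature $\tau$ is maximum likelihood in this model. With biased negatives, $f^*$ still minimizes the ranking error among all scoring functions. The lower bound on $\rho_x$ ensures $P_x/Q_x\le1/\rho_0$.

**Theorem 5.2 (Inverse-square law).** *Fix $m\ge1$.*

*(a) Given $\tau,\rho_0$ and $\varepsilon\in(0,1)$, an algorithm using $O_m\big((\tau\rho_0\varepsilon)^{-O(m)}\big)$ $m$-examples achieves*

$$\mathbb E\operatorname{err}(f_{\hat\theta})-\operatorname{err}(f^*)\le\frac1{2\rho_0m^2}+\varepsilon$$

*on every $(\tau,\rho_0)$-Gibbs problem. Its running time is polynomial in that sample size, $d$ and $|\mathcal Y|$.*

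*(b) There is $c>0$ such that, for all sufficiently small $\tau$, some finite family of $(\tau,1/2)$-Gibbs problems with two items and $d\le1/\tau$ forces*

$$\operatorname{err}(\hat f)-\operatorname{err}(f^*)\ge\frac1{20m^2}$$

*with $m$-examples at budget $N_c(\tau)$.*

The proof is in Appendix A.5. The algorithm again has a statistical-query implementation, so the order $1/m^2$ is optimal in that model for every fixed $\rho_0\le1/2$. In the upper bound, the temperature affects the running time but not the error floor.

Both bounds come from one fact: with $m$ positives, expectations are polynomials of degree at most $m$ in $P_x$. A Chebyshev polynomial detects a misordering of size about $1/m^2$, and interpolation at its extrema conceals one of the same order. Wu and Yang [26] use this duality for support-size estimation.

## 6 Conclusion and Limitations

Tuning a robust radius can correct a constant false-negative rate. When the rate varies, no polynomial statistical-query method using one positive is tolerant in general. A second positive restores full tolerance for separable data. For Gibbs data, $m$ positives reduce the excess error to order $1/m^2$.

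The lower bounds are worst-case results for statistical queries. They do not cover all algorithms or predict performance on natural data. The upper bounds assume fixed features and conditionally independent positives. We have not optimized their polynomial exponents or evaluated the methods experimentally.

## A Appendix of Proofs

We omit $x$ when it is fixed, and write $t_-=\max\{-t,0\}$. Projection does not increase the distance to any $\theta^*$ in the unit ball. Expanding $\|\theta_{t+1}-\theta^*\|^2$ in (3) and summing therefore gives

$$\frac1T\sum_{t=1}^T\langle U_t,\theta^*-\theta_t\rangle\le\frac G{\sqrt T}.\tag{5}$$

### A.1 Proof of Proposition 3.2

We may assume $\rho_x>0$ almost surely, since otherwise the bound is infinite. Fix $x$ and $f=f_\theta$.

For $\alpha\in(0,1]$, write the top $\alpha$ fraction of $Q$ as $Q^{(\alpha)}=\kappa_\alpha Q/\alpha$. Here $\kappa_\alpha\in[0,1]$ is a nondecreasing function of the score. Put $\kappa=\kappa_\rho$. Since $P\le Q/\rho$, we have $\mathbb E_{Q^{(\rho)}}f\ge\mathbb E_Pf$. Moreover,

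$$P-Q^{(\rho)}=(1-\kappa)P-\frac{1-\rho}{\rho}\,\kappa Q^{\rm ideal}.$$

The two measures on the right have the same mass, say $\mu$. Separability gives $\mathbb E_Pf^*-\mathbb E_{Q^{(\rho)}}f^*\ge\gamma\mu$.

Monotonicity of $\kappa$ implies $H(f(y)-f(y^+))\le1-\kappa(y^+)+\kappa(y)$. Thus this anchor's contribution $\operatorname{err}_x(f)$ is at most $(1-\rho)\mu+\rho\mu=\mu$. Consequently,

$$\langle\mathbb E_P\Phi-\mathbb E_{Q^{(\rho)}}\Phi,\ \theta^*-\theta\rangle\ge\gamma\operatorname{err}_x(f).$$

For $\alpha\le\alpha'$ we have $Q^{(\alpha')}\ge(\alpha/\alpha')Q^{(\alpha)}$. Their total variation distance is therefore at most $\log(\alpha'/\alpha)$. Replacing $Q^{(\rho)}$ by $Q^{(e^{-\eta})}$ changes the last inner product by at most $4|\eta-\log(1/\rho)|$. Average over $x$ and apply (5). ∎

### A.2 A Construction for Both Lower Bounds

**Lemma A.1.** *Fix integers $K,b\ge1$ and $J\ge2$, a number $\xi\in(0,1)$, and a map $\Gamma:\{\pm1\}^b\to[K]$. Fix distributions $(\nu_v)_{v\in\{\pm1\}^b}$ on a finite set $O$, with average $\nu$.*

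*There is $c>0$ such that the following holds for all small $\gamma$, with $N=N_c(\gamma)$. There are a uniform variable $u$ on a Boolean cube, unit features $\Phi(u,y)$ of dimension at most $1/\gamma$, and a finite family $(a_g,\chi_g,\theta_g)_{g\in\mathcal G}$ with $\|\theta_g\|=1$, satisfying:*

1. *The vector $\chi_g(u)$ is uniform on $\{\pm1\}^b$. With probability at least $1-\xi$ we have $a_g(u)=1$, and we call such $u$ central. For all other $u$, $|a_g(u)|=1/(2^J-1)$.*
2. *For central $u$, item $\Gamma(\chi_g(u))$ outscores every other item by at least $\gamma$ under $f_{\theta_g}$. For other $u$, $f_{\theta_g}(u,y)\ge f_{\theta_g}(u,y+1)+\gamma$ for all $y<K$.*
3. *Suppose that, under $\mathbb E_g$, an observation $o\in O$ has conditional distribution*
$$\nu+a_g(u)\big(\nu_{\chi_g(u)}-\nu\big).\tag{6}$$
*Under $\mathbb E_0$, let $o\sim\nu$ independently of $u$. Queries about $(u,o)$ can be answered validly so that the following holds. If an algorithm of budget $N$ outputs a function $\varphi(u,o)\in[-1,1]$, then $|\mathbb E_g\varphi-\mathbb E_0\varphi|\le1/N$ with probability at least $0.99$ for uniform $g$.*

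*Proof.* Let $k$ be large. Constants in $O(\cdot)$ may depend on the fixed parameters.

**Step 1: functions with no low-degree part.** Let $z$ consist of $n=Jbk$ uniform signs, arranged in $J$ groups of $b$ blocks of length $k$. Let $s_{ji}$ be the sum of block $i$ in group $j$. Let $\chi_i$ be the product of all signs in the $i$-th blocks of all groups. Then $\chi=(\chi_1,\dots,\chi_b)$ is uniform.

Set $L=\lceil\sqrt{Jbk/\xi}\rceil$ and $c_j=\mathbf 1\{|s_{ji}|\le L\text{ for all }i\}$. Define

$$a(z)=\frac{2^J\prod_jc_j-\prod_j(2c_j-1)}{2^J-1}.$$

If all $c_j=1$, then $a=1$. Otherwise $|a|=1/(2^J-1)$. By Chebyshev's inequality, the second case has probability at most $Jbk/L^2\le\xi$.

The coefficient of $\prod_jc_j$ in $a$ is zero. Hence every monomial of $a$ in the variables $c_j$ omits some group. If $F$ has mean zero on $\{\pm1\}^b$, then $F(\chi)$ is a combination of nonempty products of the $\chi_i$. Each such product contains at least $k$ signs from every group, including an omitted one. Therefore

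$$a(z)F(\chi(z))\ \text{ has no Fourier coefficient of degree less than }k.\tag{7}$$

**Step 2: low-degree scores.** Let $I=\{t\in\mathbb Z:|t|\le L,\ t\equiv k\pmod 2\}$. The product of the signs in a block with sum $t$ is $(-1)^{(k-t)/2}$. Let $\pi$ be the polynomial of degree less than $|I|$ interpolating these values on $I$. Lagrange's formula gives $|\pi|\le k^{O(\sqrt k)}$ on $[-k,k]$.

In the multilinear expansion of $v\mapsto\mathbf 1\{\Gamma(v)=y\}$, substitute $\prod_j\pi(s_{ji})$ for $v_i$. Call the result $A_y(z)$. It equals $\mathbf 1\{\Gamma(\chi)=y\}$ on central inputs. Let $M=\max_{y,z}|A_y(z)|$, and put

$$F_y(z)=A_y(z)-(2M+1)\,y\sum_{j,i}\prod_{t\in I}(s_{ji}-t)^2.$$

The sum vanishes on central inputs and is at least $1$ on all others. Thus the scores $F_y$ have the orderings in item 2, with gaps of at least $1$. Their degrees are at most some $D=O(\sqrt k)$, and their values are bounded by $k^{O(\sqrt k)}$.

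**Step 3: hiding the coordinates.** Choose a prime $q\in[n,2n]$, and let $u$ be uniform on $\{\pm1\}^{[n]\times\mathbb F_q}$. Let $\mathcal G$ be the $q^k$ polynomials of degree less than $k$ over $\mathbb F_q$. For $g\in\mathcal G$, put $z^g=(u_{i,g(i)})_{i\in[n]}$, $a_g=a(z^g)$ and $\chi_g=\chi(z^g)$. Item 1 follows from Step 1.

Let $\Phi(u,y)$ list all multilinear monomials in $u$ of degree at most $D$, normalized to unit length and placed in the $y$-th of $K$ coordinate blocks. Its dimension is at most $K(nq+1)^D=k^{O(\sqrt k)}$.

Let $\theta_g$ be the normalized vector of Fourier coefficients of $(F_y(z^g))_y$. By Parseval's identity, its norm before normalization is at most $k^{O(\sqrt k)}$. Hence, for some constant $C\ge1$, the dimension is at most $k^{C\sqrt k}$ and the score gaps are at least $k^{-C\sqrt k}$.

Take the largest $k$ with $k^{C\sqrt k}\le1/\gamma$. This proves item 2. It also gives $k\log k=\Omega(\log^2(1/\gamma)/\log\log(1/\gamma))$. Thus $|\mathcal G|\ge k^k\ge N^4$ for sufficiently small $c$.

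**Step 4: answering queries.** Define $e_g(u,o)=a_g(u)(\nu_{\chi_g(u)}(o)-\nu(o))$. Use the inner product $\langle e,e'\rangle=\mathbb E_u\sum_oe(u,o)e'(u,o)$.

For $g\ne g'$, the vectors $z^g$ and $z^{g'}$ share at most $k-1$ coordinates of $u$. By (7), the functions $e_g$ are pairwise orthogonal. Also $\|e_g\|^2\le2$. For any query $\varphi$, Bessel's inequality gives

$$\sum_g(\mathbb E_g\varphi-\mathbb E_0\varphi)^2=\sum_g\langle\varphi,e_g\rangle^2\le2|O|.$$

So the two expectations differ by more than $1/N$ for at most $2|O|N^2$ values of $g$.

Answer each query by $\mathbb E_0\varphi$ whenever that answer is valid, and by $\mathbb E_g\varphi$ otherwise. Fix the algorithm's randomness, and consider its run when every answer is $\mathbb E_0\varphi$. Its queries and output together exclude at most $2|O|N^2(N+1)\le0.01|\mathcal G|$ values of $g$, for small $\gamma$. For every other $g$, the actual run is identical and item 3 holds. ∎

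### A.3 Proof of Theorem 3.4

Let $K=\lceil2/\varepsilon\rceil$. Choose a strictly decreasing, positive probability vector $p$ on $[K]$ with dyadic entries, within total variation $\varepsilon/4$ of uniform. Choose $b$ and $\Gamma$ so that $\Gamma$ maps the uniform distribution on $\{\pm1\}^b$ to $p$.

Take $J\ge2$ so large that $p+a(\delta_y-p)$ is positive and decreasing for every $y$ and every $|a|\le1/(2^J-1)$. Apply Lemma A.1 with $O=[K]$, $\nu_v=\delta_{\Gamma(v)}$ and $\xi=\varepsilon/2$. Then $\nu=p$.

An anchor is a pair $x=(u,S)$ with features $\Phi(u,\cdot)$. Its relevant set is chosen as follows.

- If $u$ is central, set $S=\{\Gamma(\chi_g(u))\}$.
- Otherwise, (6) is a decreasing probability vector $(p'_1,\dots,p'_K)$. Set $S=[j]$ with probability $j(p'_j-p'_{j+1})$, where $p'_{K+1}=0$.

Let $P_x$ be uniform on $S$ and $Q_x^{\rm ideal}$ be uniform on its complement. The latter is arbitrary if $S=[K]$. With $\rho_x=|S|/K$, the distribution $Q_x$ is uniform.

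In both cases, the positive has law (6) given $u$. Item 2 of the lemma gives $\gamma$-separability, and item 1 gives $\bar\rho\le1/K+\xi\le\varepsilon$.

The loss $\mathcal L(\hat f)$ is the expectation of a $[0,1]$-valued function of $(u,y^+)$. It would equal $1/2$ if $y^+$ were uniform and independent of $u$. Under $\mathbb E_0$ it is therefore at least $1/2-\varepsilon/4$. By item 3 and Equation (2), with probability at least $0.99$,

$$\operatorname{err}(\hat f)\ge\frac12-\frac\varepsilon4-\frac1N-\frac\varepsilon2\ge\frac12-\varepsilon.\qquad∎$$

For the padded version, start with margin $4\gamma$. Add $(\ell-1)K$ items that are never relevant, each having a new orthogonal unit vector $e_0$ as its feature. The parameter $(\theta_g-2e_0)/3$ separates with margin $\gamma$. Every rate is divided by $\ell$, and the error of any score is at least $1/\ell$ times its error on the original items.

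### A.4 Proof of Theorem 4.1

The main step is an inequality for real random variables.

**Lemma A.2.** *Let $s_1,s_2,s\in[-1,1]$ be independent, with $s_1$ and $s_2$ identically distributed. The weight in (4) satisfies*

$$\mathbb E\big[\omega\,(\gamma-s_1+s)\big]\ge\frac{\gamma^2}{5}\Pr(s_1\le s)^2.$$

*Proof.* Put $\alpha=\Pr(|s-s_1|\le\gamma/2)=\Pr(|s-s_2|\le\gamma/2)$.

When the first term of $\omega$ is nonzero, $\gamma-s_1+s\ge\gamma/2$. This term therefore contributes at least $2\alpha$.

On the event $s_1>s$, the second term equals $w(s,s_2)$, and $\gamma-s_1+s\ge-2$. Its contribution on this event is at least $-2\alpha$. On the event $s_1\le s$, the second term equals $w(s_1,s_2)$, and $\gamma-s_1+s\ge\gamma$. Adding the three contributions gives

$$\mathbb E\big[\omega\,(\gamma-s_1+s)\big]\ge\gamma\Pr\big(s_1\le s,\ |s_1-s_2|\le\gamma/2\big).$$

Partition $[-1,1]$ into at most $5/\gamma$ intervals $I_i$ of length at most $\gamma/2$. Given $s$, let $p_i=\Pr(s_1\in I_i,\ s_1\le s\mid s)$. The conditional probability of the last event is at least

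$$\sum_ip_i^2\ge\frac\gamma5\Big(\sum_ip_i\Big)^2.$$

Jensen's inequality over $s$ finishes the proof. ∎

Now fix $x$, the current $\theta$, and any comparator $\theta^*$ in the unit ball. With probability $\rho_x$, the negative is drawn from $P_x$. In that case, $y_1^+$ and $y$ are exchangeable given $y_2^+$. Swapping them preserves $\omega$ and changes the sign of $U$. This case contributes exactly zero to $\mathbb EU$.

Write $\Delta^*=f_{\theta^*}(x,y_1^+)-f_{\theta^*}(x,y)$. It follows that

$$\langle\mathbb E[U\mid x],\theta^*-\theta\rangle=(1-\rho_x)\,\mathbb E_{P_x\otimes P_x\otimes Q_x^{\rm ideal}}\big[\omega\,(\Delta^*-s_1+s)\big].$$

We have $\Delta^*\ge\gamma-\gamma(1-\Delta^*/\gamma)_+$ and $0\le\omega\le5/\gamma$. Apply Lemma A.2, the inequality $1-\rho_x\ge(1-\rho_x)^2$, and Jensen's inequality over $x$. This yields

$$\langle\mathbb EU,\theta^*-\theta\rangle\ge\frac{\gamma^2}5\operatorname{err}(f_\theta)^2-5\mathcal H_\gamma(\theta^*).$$

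Since $\|U\|\le10/\gamma$, Equation (5) gives

$$\mathbb E\big[\operatorname{err}(f_{\hat\theta})^2\big]\le\frac{50}{\gamma^3\sqrt T}+\frac{25}{\gamma^2}\mathcal H_\gamma(\theta^*).$$

Taking square roots proves the theorem. ∎

### A.5 Proof of Theorem 5.2

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$.

**Proof of (a).** Put $R=1/\rho_0$ and $\gamma=4\tau\rho_0$. Fix $x$ and $f=f_\theta$. On the support of $Q$, the likelihood ratio is

$$r=\frac PQ=\frac{E}{1-\rho+\rho E},\qquad E=\frac{P}{Q^{\rm ideal}}\propto e^{f^*/\tau}.$$

It lies in $[0,R]$. As a function of the score $f^*$, its derivative is $r(1-\rho r)/\tau\in[0,1/\gamma]$.

All double integrals below are over $(y,y')\sim Q\otimes Q$. Write

$$\delta=r(y)-r(y'),\qquad v=\Phi(y)-\Phi(y'),\qquad\Delta=\langle\theta,v\rangle,\qquad\Delta^*=\langle\theta^*,v\rangle.$$

The derivative bound gives $\delta\Delta^*\ge\gamma\delta^2$. By symmetrization, the ranking loss at this anchor is

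$$\mathcal L_x(f)=\frac12-\frac14\iint\delta\operatorname{sgn}\Delta.\tag{8}$$

Thus $f^*$ is optimal, and the excess $e_x=\mathcal L_x(f)-\mathcal L_x(f^*)$ is at most $\iint_{\Delta\ge0}\delta_-$.

*Step 1: score bins.* Divide $[-1,1]$ into $n$ consecutive intervals of length $\sigma=2/n$. Let $B_i$ contain the items whose current scores lie in the $i$-th interval. Put $q_i=Q(B_i)$ and, when $q_i>0$, put $r_i=P(B_i)/q_i$.

Call $(i,j)$ *usable* if $i\ge j+2$ and $q_i,q_j\ge n^{-2}$. For usable pairs, set $t_{ij}=(r_i-r_j)/R\in[-1,1]$. Define $V=\iint_{|\Delta|\le2\sigma}\delta^2$.

In the bound on $e_x$, pairs in equal or adjacent bins contribute at most $\sqrt V$. Pairs meeting a bin of mass less than $n^{-2}$ contribute at most $2R/n$. On a usable pair of bins,

$$\delta_-\le R(t_{ij})_-+|r(y)-r_i|+|r(y')-r_j|.$$

By Cauchy–Schwarz, the last two terms contribute in total at most

$$\sum_i\int_{B_i}|r-r_i|\,dQ\le\sum_i\Big(\frac12\iint_{B_i\times B_i}\delta^2\Big)^{1/2}\le\sqrt{nV}.$$

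Consequently,

$$e_x\le R\sum_{\rm usable}q_iq_j(t_{ij})_-+2\sqrt{nV}+\frac{2R}n.\tag{9}$$

*Step 2: the mean update.* Define

$$\psi(t)=\frac{1-\mathsf T_m(1-2t)}{2m^2},\qquad p(t)=\frac{\psi(t)}t.$$

Then $p$ is a polynomial of degree $m-1$. On $[0,1]$ we have $0\le\psi\le m^{-2}$. For $t<0$, convexity of $\mathsf T_m$ on $[1,\infty)$ and $\mathsf T_m'(1)=m^2$ give $\psi(t)\le t$. Hence $p\ge0$ and $\psi(t)\le m^{-2}-t_-$ on $[-1,1]$.

With $\lambda=n^{3/2}/2$, set

$$\bar U=\lambda\iint_{|\Delta|\le2\sigma}\delta\,v+\sum_{\rm usable}p(t_{ij})\iint_{B_i\times B_j}\frac{\delta\,v}{\Delta}.$$

Division by the current margin follows [14]. On usable pairs, $\Delta\ge\sigma$. Since $\delta\Delta^*\ge\gamma\delta^2$ and $\sum_{\rm usable}q_iq_j\le1/2$, we obtain

$$\langle\bar U,\theta^*\rangle\ge\lambda\gamma V$$

and

$$\langle\bar U,\theta\rangle\le2\lambda\sigma\sqrt V+R\sum_{\rm usable}q_iq_j\psi(t_{ij})\le2\sqrt{nV}+\frac R{2m^2}-R\sum_{\rm usable}q_iq_j(t_{ij})_-.$$

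Completing the square gives $\lambda\gamma V-4\sqrt{nV}\ge-8/(\gamma\sqrt n)$. Together with (9), this shows

$$\langle\bar U,\theta^*-\theta\rangle\ge e_x-\frac R{2m^2}-\frac{2R}n-\frac8{\gamma\sqrt n}.\tag{10}$$

*Step 3: an unbiased estimate from $m$ positives.* For any vector-valued function $A$,

$$\iint\delta\,A(y,y')=\mathbb E\Big[\int A(y_1^+,y')\,dQ(y')-\int A(y,y_1^+)\,dQ(y)\Big].$$

Thus the first positive estimates every double integral in $\bar U$. For $h=2,\dots,m$, the variables

$$Z_h=\frac1R\Big(\frac{\mathbf 1\{y_h^+\in B_i\}}{q_i}-\frac{\mathbf 1\{y_h^+\in B_j\}}{q_j}\Big)$$

are independent of each other and of $y_1^+$. They have mean $t_{ij}$ and absolute value at most $n^2$. In $p(t_{ij})$, replace each power $t_{ij}^{\,l}$ by $Z_2\cdots Z_{l+1}$.

The resulting vector $U$ is computable from an $m$-example, has mean $\bar U$, and has norm at most $G=O_m(n^{2m})$. Choose

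$$n=\big\lceil\max\{8R/\varepsilon,\ (32/(\gamma\varepsilon))^2\}\big\rceil,\qquad T=\lceil4G^2/\varepsilon^2\rceil.$$

Equations (2), (5) and (10) prove (a). ∎

**Proof of (b).** Let $Q$ be uniform on $\{1,2\}$, and let $P_t=((1+t)/2,(1-t)/2)$. Each entry of $P_t^{\otimes m}$ is a polynomial in $t$ of degree at most $m$.

*Step 1: interpolation.* Put $t_j=(1-\cos(j\pi/m))/4\in[0,1/2]$ for $j=0,\dots,m$. Define $t_*<0$ by $\mathsf T_m(1-4t_*)=2$. Then

$$\frac14\ge|t_*|=\frac{\cosh(m^{-1}\operatorname{arccosh}2)-1}{4}\ge\frac{(\operatorname{arccosh}2)^2}{8m^2}>\frac{0.21}{m^2}.$$

Let $\ell_j$ be the Lagrange weights for evaluation at $t_*$ from the nodes $t_j$. They sum to $1$, and

$$\sum_j\ell_jP_{t_j}^{\otimes m}=P_{t_*}^{\otimes m}.$$

Since $t_*$ lies to the left of all nodes, $\ell_j$ has sign $(-1)^j=\mathsf T_m(1-4t_j)$. Interpolating $\mathsf T_m(1-4t)$ therefore gives $\sum_j|\ell_j|=2$. It follows that

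$$\pi_s(j)=\frac{1-s}2|\ell_j|+s\ell_j$$

is a probability vector for every $s\in[-1,1/3]$. The measure $\nu^{(s)}=\sum_j\pi_s(j)P_{t_j}^{\otimes m}$ is affine in $s$, and $\nu^{(1)}=P_{t_*}^{\otimes m}$.

*Step 2: the hard family.* Apply Lemma A.1 with

$$K=J=2,\quad b=1,\quad\xi=0.01,\quad\gamma=3\tau,\quad O=\{1,2\}^m,$$

and with $\nu_{\pm1}=\nu^{(\pm1)}$, $\Gamma(1)=2$ and $\Gamma(-1)=1$.

An anchor is $x=(u,t)$, with $P_x=P_t$. If $u$ is central and $\chi_g(u)=1$, set $t=t_*$. Otherwise $s=a_g(u)\chi_g(u)$ lies in $[-1,1/3]$, and we set $t=t_j$ with probability $\pi_s(j)$.

Given $u$, the $m$ positives have law $\nu^{(a_g\chi_g)}$, which is (6). Under $f^*=f_{\theta_g}$, the difference $\Delta^*=f^*(u,1)-f^*(u,2)$ satisfies $|\Delta^*|\ge3\tau$ and $t\Delta^*\ge0$.

*Step 3: these are Gibbs problems.* If $t=0$, take $\rho_x=1$ and $Q_x^{\rm ideal}\propto e^{-f^*/\tau}$. Otherwise put $s=|t|\le1/2$. For $\rho\in[1/2,1/(1+s))$, the vector $Q^{\rm ideal}=(Q-\rho P_t)/(1-\rho)$ is a positive distribution. The ratio of the values of $P_t/Q^{\rm ideal}$ at the higher- and lower-scoring items is

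$$\frac{(1+s)\,(1-\rho(1-s))}{(1-s)\,(1-\rho(1+s))}.$$

At $\rho=1/2$, this equals $(1+s)^2/(1-s)^2\le9$. It tends to infinity as $\rho\uparrow1/(1+s)$. Since $e^{|\Delta^*|/\tau}\ge e^3>9$, some $\rho_x\ge1/2$ makes it equal to $e^{|\Delta^*|/\tau}$, as required.

*Step 4: the excess error.* By (8),

$$\mathcal L(f)=\frac12-\frac14\,\mathbb E\big[t\operatorname{sgn}(f(u,1)-f(u,2))\big].$$

Let $\bar t=\sum_j\pi_0(j)t_j\ge0$. Under $\mathbb E_0$, every score has loss at least $1/2-\bar t/4$. By the lemma, $\mathcal L(\hat f)\ge1/2-\bar t/4-1/N$ with probability at least $0.99$.

In the actual problem, $\mathbb E[t\mid u]=\bar t+a_g\chi_g(t_*-\bar t)$. Equation (7) gives $\mathbb E[a_g\chi_g]=0$, so $\mathbb Et=\bar t$. Hence

$$\mathcal L(f^*)=\frac12-\frac{\mathbb E|t|}4=\frac12-\frac{\bar t}4-\frac{\mathbb Et_-}2.$$

Finally, $\Pr(t=t_*)\ge1/2-\xi=0.49$. For sufficiently small $\tau$, Equation (2) gives

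$$\operatorname{err}(\hat f)-\operatorname{err}(f^*)\ge\frac{0.49\cdot0.21}{2m^2}-\frac1N\ge\frac1{20m^2}.$$

Decreasing $c$ replaces the budget $N_c(3\tau)$ by $N_c(\tau)$. ∎
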